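# The Exact Convergence Rate of the Gauss Pseudospectral Method for Optimal Control

Claude

*Autonomous unpublished manuscript*

A converse is proved for the convergence theorem of the Gauss pseudospectral method. For each unconstrained control problem satisfying coercivity and mild smoothness assumptions, the algebraic order of the nodal error in the state, control, and costate is exactly one less than the order of decay of the Chebyshev coefficients of the optimal state and costate. The error decays exponentially if and only if these two functions are analytic. The algebraic estimates lose one logarithm in each direction, and neither logarithm can be removed in general. The lower bounds concern the whole sequence of errors; an example of finite smoothness, with zero nodal error at infinitely many degrees, shows that this is unavoidable.

## I. Introduction

In the Gauss pseudospectral method,$^{1,2}$ the state of a control problem is replaced by a polynomial of degree $N$ and the dynamics are enforced at the $N$ Legendre-Gauss points. Hou, Hager, and Rao$^3$ stated a convergence theorem for this scheme and outlined its proof. If the optimal state and costate belong to $C^{k+1}$ with $k\ge3$, a coercivity condition holds, and the Jacobian of the dynamics has norm at most $1/4$, then the error at the nodes is $O(N^{5/2-k})$. The bound was improved to $O(N^{2-k})$ in Ref. 4. In Ref. 5 it became $O(N^{1/2-k})$ for solutions in $H^{k+1}$, with control constraints allowed, and a numerical example suggested room for further improvement. The matrix bounds required by this theory are proved in Ref. 6.

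All of these results are upper bounds. They leave open whether a particular problem can converge much faster than its smoothness suggests. The classical inverse theorems of approximation theory do not settle this, because the error is measured at only $N+2$ points, and collocation methods are often unusually accurate at special points.

In this paper we determine the rate for each individual problem that satisfies the coercivity and smoothness assumptions. The main contribution is the lower bound: rapid convergence at the nodes forces rapid decay of the Chebyshev coefficients of the solution. We also prove the matching upper bound. Neither requires a small Jacobian.

The closest converse results known to us are those of Brass$^7$ and of Rahman and Schmeisser,$^8$ who deduce regularity of an integrand from the speed of convergence of the trapezoidal rule. Their setting has an exact aliasing formula, which Gauss points lack. For Gauss quadrature, upper bounds in terms of Chebyshev coefficients are given by Xiang and Bornemann,$^9$ building on Refs. 10 and 11, and Section VI follows their approach. The use of Wirtinger's inequality between sample points, in Section V, is borrowed from irregular sampling theory.$^{12,13}$

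## II. The Exact Rate of Convergence

We study the problem

$$
\text{minimize } C(x(1))\quad\text{subject to}\quad \dot x(t)=f(x(t),u(t)),\ \ t\in[-1,1],\qquad x(-1)=x_0, \tag{1}
$$

where the state $x$ and control $u$ take values in Euclidean spaces. Let $t_1<\dots<t_N$ be the zeros of the Legendre polynomial $L_N$, let $\omega_j$ be the Gauss weights, and put $t_0=-1$, $t_{N+1}=1$. Write $\mathcal P_N$ for the scalar or vector polynomials of degree at most $N$. In polynomial form, the nonlinear program of Ref. 3 is

$$
\text{minimize } C(x(1))\quad\text{subject to}\quad x\in\mathcal P_N,\quad \dot x(t_j)=f(x(t_j),U_j),\ \ 1\le j\le N,\quad x(-1)=x_0. \tag{2}
$$

Let $H(x,u,\lambda)=\langle\lambda,f(x,u)\rangle$. The first-order conditions for (2) consist of its constraints together with

$$
\lambda(1)=\nabla C(x(1)),\qquad \dot\lambda(t_j)=-\nabla_xH,\qquad 0=\nabla_uH,\qquad 1\le j\le N, \tag{3}
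$$

where $\lambda\in\mathcal P_N$ and $H$ is evaluated at $(x(t_j),U_j,\lambda(t_j))$; see Proposition 2.1 in Ref. 5.

Let $(x^*,u^*)$ be a local minimizer of (1), with $u^*$ bounded, and let $\lambda^*$ be its costate. We suppose that the state equation and the continuous analogue of (3) hold for every $t$. Set $z^*=(x^*,\lambda^*)$. Our assumptions are the following.

**(A1)** $z^*\in W^{3,\infty}$.

**(A2)** For some fixed radius, the first two derivatives of $f$ are Lipschitz continuous on the union of the balls of that radius centered at the points $(x^*(t),u^*(t))$. The first two derivatives of $C$ are Lipschitz continuous near $x^*(1)$.

**(A3)** The matrices $\nabla^2C(x^*(1))$ and $\nabla^2_{(x,u)}H(x^*(t),u^*(t),\lambda^*(t))$ are positive definite, uniformly in $t$.

These are implied by the hypotheses of Ref. 3. If $u^*$ is continuous, then (A1) follows from (A2) and (A3). Indeed, the implicit function theorem applied to $\nabla_uH=0$ expresses $u^*$ locally as a $C^{1,1}$ function of $z^*$, so $z^*$ solves a differential equation with a $C^{1,1}$ right side.

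The *nodal error* of a triple $(x,U,\lambda)$, with $z=(x,\lambda)$, is

$$
\max_{0\le j\le N+1}|z(t_j)-z^*(t_j)|+\max_{1\le j\le N}|U_j-u^*(t_j)|. \tag{4}
$$

Let $z^*=\sum_{m\ge0}a_mT_m$ be the Chebyshev expansion. We write $\|\cdot\|_\infty$ for the sup-norm on the whole interval and $E_N(y)=\min_{p\in\mathcal P_N}\|y-p\|_\infty$. The letter $c$ denotes positive constants that may depend on the problem and on the exponents $s$ and $\rho$, but not on degrees or indices.

**Theorem 1.** *Suppose that (A1)–(A3) hold. There are $\delta>0$ and $N_0$ such that, for $N\ge N_0$, the first-order conditions for (2) have exactly one solution $(x^N,U^N,\lambda^N)$ with nodal error at most $\delta$, and $(x^N,U^N)$ is a strict local minimizer of (2). Its nodal error $e_N$ has the following properties.*

*(a) For every $M\ge N_0$,*

$$
\sum_{N\ge M}(N/M)^4e_N^2\ \ge\ c^{-1}\left(|a_{M+1}|^2+M\,E_{3M}(z^*)^2\right).
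$$

*(b) If $s>2$ and $e_N=O(N^{-s})$, then $|a_m|=O(m^{-s-1}\log m)$ and $\|(x^N,\lambda^N)-z^*\|_\infty=O(N^{-s})$.*

*(c) If $s>2$ and $|a_m|=O(m^{-s-1})$, then $e_N=O(N^{-s}\log N)$.*

*(d) If $\rho>1$, then $e_N=O(\rho^{-N})$ implies $|a_m|=O(\rho^{-m})$, which in turn implies $e_N=O(\rho^{-N}\log N)$.*

Define the order of a sequence by $\operatorname{ord}(b)=\sup\{s:|b_N|=O(N^{-s})\}$. Let $\rho^*\in[1,\infty]$ be the sum of the semiaxes of the largest ellipse with foci $\pm1$ inside which $z^*$ is analytic, with $\rho^*=1$ if there is no such ellipse.

**Corollary 2.** *Under (A1)–(A3),*

$$
\operatorname{ord}(e)=\operatorname{ord}(a)-1\qquad\text{and}\qquad \limsup_{N\to\infty}e_N^{1/N}=1/\rho^*.
$$

The next theorem limits any strengthening of Theorem 1.

**Theorem 3.** *The following hold even within the class of problems satisfying all the hypotheses of Ref. 3.*

*(a) For each $s>8$, neither the logarithm in Theorem 1(b) nor the one in Theorem 1(c) can be replaced by a function that is $o(\log)$.*

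*(b) For each integer $k\ge3$, there is a problem with $z^*\in C^{k+1}\setminus C^\infty$ for which $e_N=0$ whenever $N=2\cdot3^j\ge N_0$.*

## III. Overview of the Analysis

For a scalar function $y\in C^1[-1,1]$, define

$$
|y|_N=\max\Big\{\max_{0\le j\le N+1}|y(t_j)|,\ \max_{1\le j\le N}|\dot y(t_j)|\Big\},\qquad d_N(y)=\min_{p\in\mathcal P_N}|y-p|_N .
$$

For vector functions, take the maximum over the components. Integrating a best approximation of $\dot y$ and applying Jackson's theorem gives

$$
d_N(y)\le2E_{N-1}(\dot y)=O(N^{-2})\qquad\text{for }y\in W^{3,\infty}. \tag{5}
$$

The control problem enters the proof of Theorem 1 only through the following result.

**Proposition 4.** *Under (A1)–(A3), the existence, uniqueness, and minimality assertions of Theorem 1 hold, and $c^{-1}d_N(z^*)\le e_N\le c\,d_N(z^*)$ for $N\ge N_0$.*

To bound $d_N$ from below, we note that the error and its derivative are both small at the nodes. This forces the mean frequency of the error to be at least about $2N$. A function in $W^{3,\infty}$ cannot sustain this at every degree, and summing over $N$ gives Theorem 1(a). It follows that an error of size $N^{-s}$ at the nodes has size $N^{-s}$ everywhere. Its derivative in the angular variable is then $O(N^{1-s})$ everywhere, but $O(N^{-s})$ at the nodes. By averaging over neighboring degrees, we transfer this extra power of $N$ to the Chebyshev coefficients.

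We use the substitution $t=-\cos\theta$ and denote transformed functions by capitals: $Y(\theta)=y(-\cos\theta)$. A prime denotes $d/d\theta$. Put

$$
t_j=-\cos\theta_j,\quad \nu=2N+1,\quad h=\frac{2\pi}{\nu},\quad \varphi_k=\Big(k-\frac14\Big)h,\quad k^*=\min(k,N+1-k).
$$

The following estimates are classical; see Ref. 14, Theorems 6.3.1, 6.21.2, and 8.21.13, and Sections 7.32, 8.8, and 15.3.

**(G1)** $h/2<\theta_{j+1}-\theta_j<h$ for $0\le j\le N$.

**(G2)** For $1\le k\le N$, we have $|\theta_k-\varphi_k|\le c/(Nk^*)$, $\ \omega_k=h\sin\theta_k\,(1+O(1/k^*))$, and $\omega_k\ge c^{-1}h\sin\theta_k$.

**(G3)** $|\frac{d}{d\theta}L_N(\cos\theta)|\le c\,(N/\sin\theta)^{1/2}$ for $0<\theta<\pi$.

We also use three standard inequalities.$^{15}$ Bernstein's states that $\|B'\|_\infty\le N\|B\|_\infty$ for trigonometric polynomials of degree $N$. Markov's states that $\|\dot p\|_\infty\le N^2\|p\|_\infty$ on $\mathcal P_N$. Bohr's states that $\|B\|_\infty\le\frac{\pi}{2n}\|B'\|_\infty$ when every frequency of $B$ has modulus at least $n$.

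## IV. Reduction to an Approximation Problem

Let $\ell_k\in\mathcal P_{N-1}$ be the Lagrange basis for the Gauss points, and put $I_{jk}=\int_{-1}^{t_j}\ell_k\,dt$. Then $p(t_j)=p(-1)+\sum_kI_{jk}\dot p(t_k)$ for $p\in\mathcal P_N$.

**Lemma 5.** *For $0\le j\le N+1$ and $1\le k\le N$, we have $|I_{jk}-\omega_k\mathbf 1_{k\le j}|\le c\,\omega_k/(1+|j-k|)$.*

*Proof.* The cases $j=0$ and $j=N+1$ are exact. Gauss quadrature applied to $\ell_k(t)\int_{-1}^t\ell_k$ gives $I_{kk}=\omega_k/2$.

Let $1\le j<k$. Legendre's equation and (G3) show that $\Omega(t)=\int_{-1}^tL_N$ satisfies

$$
|\Omega(t)|=\frac{(1-t^2)|\dot L_N(t)|}{N(N+1)}\le cN^{-3/2}\sin^{1/2}\theta .
$$

For $\theta<\theta_k$ we have $t_k-t\ge(\sin\theta+\sin\theta_k)(\theta_k-\theta)/\pi$. Hence

$$
\left|\int_{-1}^{t_j}\frac{L_N(t)}{t_k-t}\,dt\right|
=\left|\frac{\Omega(t_j)}{t_k-t_j}-\int_{-1}^{t_j}\frac{\Omega(t)}{(t_k-t)^2}\,dt\right|
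\le\frac{cN^{-3/2}}{(\theta_k-\theta_j)\sin^{1/2}\theta_k}.
$$

Now $\ell_k(t)=L_N(t)/[(t-t_k)\dot L_N(t_k)]$, and by (G2),

$$
|\dot L_N(t_k)|^{-1}=\sin\theta_k\sqrt{\omega_k/2}\le c\,\omega_k(N\sin\theta_k)^{1/2}.
$$

With (G1), this gives $|I_{jk}|\le c\,\omega_k/(k-j)$. For $j>k$, apply the reflected argument to $\omega_k-I_{jk}=\int_{t_j}^1\ell_k$. ∎

*Proof of Proposition 4.* Suppose that $p\in\mathcal P_N$ and $|\dot p(t_k)|\le\beta|p(t_k)|+g_k$, where $\beta$ is fixed and $g_k\ge0$. Lemma 5 gives

$$
|p(t_j)|\le|p(-1)|+c\sum_k\omega_kg_k+c\beta\frac{\log N}{N}\max_k|p(t_k)|+\beta\sum_{k<j}\omega_k|p(t_k)| .
$$

The discrete Gronwall inequality removes the last sum at the cost of a factor $e^{2\beta}$. For large $N$ the third term can then be absorbed, so

$$
\max_{0\le j\le N+1}|p(t_j)|\le c\Big(|p(-1)|+\sum_k\omega_kg_k\Big). \tag{6}
$$

By symmetry, (6) also holds with $p(1)$ in place of $p(-1)$. In addition, exactness of Gauss quadrature gives, for $x,\lambda\in\mathcal P_N$,

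$$
\langle\lambda,x\rangle\Big|_{-1}^{1}=\sum_k\omega_k\big(\langle\dot\lambda,x\rangle+\langle\lambda,\dot x\rangle\big)(t_k). \tag{7}
$$

Write the first-order conditions as $\mathcal T(v)=0$, where $v=(x,U,\lambda)$. Measure $v$ in the nodal norm underlying (4), and residuals in the maximum norm. Let $\mathcal L$ be the linearization of $\mathcal T$ with its coefficients evaluated on the continuous solution.

Suppose that $\mathcal Lv=g$, and substitute these equations into (7). The terms containing $\nabla_xf$ cancel, and the term containing $\nabla_uf$ is eliminated by the linearized control equation. With $w_k=(x(t_k),U_k)$, we obtain

$$
\langle x(1),\nabla^2C\,x(1)\rangle+\sum_k\omega_k\langle w_k,\nabla^2_{(x,u)}H\,w_k\rangle\le c\|g\|\,\|v\| .
$$

By (A3) and the Schwarz inequality, $\sum_k\omega_k|U_k|\le c(\|g\|\|v\|)^{1/2}$. Apply (6) forward to $x$ and backward to $\lambda$, and then solve the linearized control equation for $U_k$. The result is

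$$
\|v\|\le c\|g\|+c(\|g\|\|v\|)^{1/2},
$$

so $\|v\|\le c\|g\|$. Since $\mathcal L$ is square, it is invertible and $\|\mathcal L^{-1}\|\le c$.

On the convex set of triples with nodal error at most $\delta$, (A2) gives $\|\nabla\mathcal T-\mathcal L\|\le c\delta$. Fix $\delta$ so small that $\mathcal G(v)=v-\mathcal L^{-1}\mathcal T(v)$ has Lipschitz constant $1/2$ there. Then $\mathcal T$ has at most one zero in this set.

Let $\tilde v$ consist of polynomials attaining $d_N(z^*)$ and the controls $u^*(t_k)$. Both its nodal error and $\|\mathcal T(\tilde v)\|$ are at most $c\,d_N(z^*)$, which tends to zero by (5). For large $N$, therefore, $\mathcal G$ is a contraction of the closed ball with center $\tilde v$ and radius $2\|\mathcal L^{-1}\mathcal T(\tilde v)\|$. This proves existence and the bound $e_N\le c\,d_N(z^*)$.

Conversely, put $z^N=(x^N,\lambda^N)$. Subtracting the continuous equations from the collocation equations gives $|\dot z^N(t_k)-\dot z^*(t_k)|\le c\,e_N$. Thus

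$$
d_N(z^*)\le|z^*-z^N|_N\le c\,e_N. \tag{8}
$$

Finally, consider the Lagrangian

$$
C(x(1))+\sum_k\omega_k\langle\lambda^N(t_k),f(x(t_k),U_k)-\dot x(t_k)\rangle
$$

on the affine space $x(-1)=x_0$. By (3) and (7), it is stationary at $(x^N,U^N)$. By (A3), its Hessian there is positive definite when $\delta$ is small. It equals the cost at feasible points, so $(x^N,U^N)$ is a strict local minimizer. ∎

## V. Lower Bounds

In this section $y\in W^{3,\infty}$ is a real scalar function with Chebyshev coefficients $a_m$. The Fourier coefficients of $Y$ satisfy $|\hat Y(\pm m)|=|a_m|/2$ for $m\ge1$.

### A. Summation Over the Degrees

**Lemma 6.** *There is an absolute constant $c$ such that, for $M\ge10$,*

$$
|a_{M+1}|^2+M\,E_{3M}(y)^2\le c\sum_{N\ge M}(N/M)^4d_N(y)^2 .
$$

*Proof.* Fix an angle $\theta^\circ$ and an integer $n$ with $0\le n\le M/10-1$. Define

$$
\chi(\theta)=\frac1{2n+1}\sum_{|j|\le n}e^{ij(\theta-\theta^\circ)},\qquad V=\chi Y .
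$$

For $N\ge M$, let $p$ attain $d_N=d_N(y)$ and put $R=\chi\,(Y-P)$. By (G1), the points $\pm\theta_j$, $0\le j\le N+1$, divide the circle into arcs with lengths between $h/2$ and $h$. At each of these points, $|Y-P|$ and $|Y'-P'|$ are at most $d_N$; at $0$ and $\pi$ the derivative vanishes by symmetry.

Let $\Pi$ be the piecewise cubic Hermite interpolant of $R$ on this partition, and set $Z=R-\Pi$. On each arc, $Z'$ vanishes at both ends and has mean zero. The periodic Wirtinger inequality therefore gives $\nu\|Z'\|_2\le\|Z''\|_2$. Two integrations by parts on each arc show that $\int Z''\Pi''=0$, so $\|Z''\|_2\le\|R''\|_2$. Thus

$$
\nu\|R'\|_2\le\|R''\|_2+\nu\|\Pi'\|_2. \tag{9}
$$

The value of a smooth function $g$ at an endpoint of an arc satisfies $h|g|^2\le c\int(|g|^2+h^2|g'|^2)$, the integral being over that arc. Also, $\|\chi^{(r)}\|_2^2\le2\pi n^{2r}/(2n+1)$ and $hn\le\pi$. With sums taken over the partition points, it follows that

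$$
\|\Pi'\|_2^2\le c\sum\big(h^{-1}|R|^2+h|R'|^2\big)
\le\frac{c\,d_N^2}{h^2}\sum h\big(|\chi|^2+h^2|\chi'|^2\big)
\le\frac{cN^2d_N^2}{n+1}.
$$

Square (9), using $\nu\ge2N$ and $(a+b)^2\le\frac{40}{39}a^2+40b^2$. By Parseval's identity,

$$
\sum_m m^2(3.9N^2-m^2)|\hat R(m)|^2\le\frac{cN^4d_N^2}{n+1}.
$$

The terms with $|m|\le N+n$ are nonnegative and may be dropped. In the remaining terms, $\hat R(m)=\hat V(m)$, which does not depend on $N$.

We now sum over $N\ge M$. The double series on the left converges absolutely because $V'''\in L^2$. For $|m|>M+n$, put $K=|m|-n-1\ge M$. Then $|m|\le1.1K$, and the average of $N^2$ over $M\le N\le K$ is at least $K^2/3$. Hence

$$
\sum_{N=M}^K(3.9N^2-m^2)\ge(1.3-1.21)K^2(K-M+1)\ge0.07\,m^2(|m|-M-n).
$$

We conclude that

$$
\sum_{|m|>M+n}(|m|-M-n)\,m^4|\hat V(m)|^2\le\frac{c}{n+1}\sum_{N\ge M}N^4d_N^2. \tag{10}
$$

For $n=0$, the term $m=M+1$ gives the bound on $a_{M+1}$.

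Next take $n=\lfloor M/10\rfloor-1$. For $|m|\ge2M$ we have $|m|-M-n\ge0.45|m|$, so (10) and the Schwarz inequality give

$$
\Big(\sum_{|m|\ge2M}|\hat V(m)|\Big)^2\le cM^{-5}\sum_{N\ge M}N^4d_N^2 ,
$$

uniformly in $\theta^\circ$. Moreover, $V(\theta^\circ)=Y(\theta^\circ)$ and

$$
\sum_{|m|<2M}\hat V(m)e^{im\theta^\circ}
=\sum_l\frac{\#\{j:|j|\le n,\ |l+j|<2M\}}{2n+1}\,\hat Y(l)e^{il\theta^\circ}.
$$

As a function of $\theta^\circ$, the right side is a cosine polynomial of degree at most $3M$. This proves the bound on $E_{3M}(y)$. ∎

Lemma 6 and (8), applied to each component, prove Theorem 1(a). The first implication of Theorem 1(d) follows at once.

### B. From the Nodes to the Whole Interval

**Lemma 7.** *Let $s>2$, and suppose that $p_N\in\mathcal P_N$ and $|y-p_N|_N=O(N^{-s})$. Then $R_N=Y-P_N$ satisfies*

$$
\|R_N^{(r)}\|_\infty\le cN^{r-s},\qquad r=0,1,2,\quad N\ge1. \tag{11}
$$

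*Proof.* We have $E_N(y)=O(N^{-s})$, by Jackson's theorem if $s\le3$ and by Lemma 6 if $s>3$. Let $q_N$ be a best uniform approximation. Bernstein's inequality, applied to the terms of

$$
Y-Q_N=\sum_{j\ge0}(Q_{2^{j+1}N}-Q_{2^jN}),
$$

gives (11) with $Y-Q_N$ in place of $R_N$.

If $B$ is a cosine polynomial of degree at most $N$, the error in its piecewise cubic Hermite interpolant is at most $h^4\|B^{(4)}\|_\infty/384\le(\pi^4/384)\|B\|_\infty$. Since $\pi^4<384$,

$$
\|B\|_\infty\le c\max_{0\le j\le N+1}\big(|B(\theta_j)|+h|B'(\theta_j)|\big). \tag{12}
$$

For $B=P_N-Q_N$, the right side is $O(N^{-s})$. Bernstein's inequality completes the proof. ∎

### C. Recovery of the Chebyshev Coefficients

**Lemma 8.** *Under the hypotheses of Lemma 7, $|a_m|=O(m^{-s-1}\log m)$.*

*Proof.* For $M=1,2,4,\dots$, let

$$
J_M=\{\theta\in[0,\pi]:\ 1/(4M)\le|\sin2\theta|\le4/M\}.
$$

This set consists of at most four intervals of length $O(1/M)$, and $\sin\theta\ge1/(8M)$ on it. A *window* is a smooth complex function $w$ supported in $J_M$ with $\|w^{(r)}\|_\infty\le c_rM^r$ for all $r\ge0$. Constants below depend on a window only through the $c_r$, and never on $M$.

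Choose a nonnegative $\eta\in C_c^\infty(1/2,2)$ with $\sum_{j\in\mathbb Z}\eta(2^j\xi)=1$ for $\xi>0$. Then $\psi_M(\theta)=\eta(M|\sin2\theta|)$, extended by zero outside $[0,\pi]$, is a window. Define

$$
F(m)=\int\psi_MR_M'\,e^{im\theta}\,d\theta,\qquad m\in\mathbb Z .
$$

The first three steps show that $|F(m)|\le c|m|^{-s}$ for $m\ne0$, uniformly in $M$.

*Step 1: changing the degree.* Let $w$ be a window, let $N\ge M$, and let $\mu$ be an integer with $|\mu|\ge2N$. We claim that

$$
\Big|\int w\,(R_M-R_N)'\,e^{i\mu\theta}d\theta\Big|\le c|\mu|^{-s}. \tag{13}
$$

The polynomial $B=R_M-R_N$ has degree at most $N$, and $\|B\|_\infty\le cM^{-s}$. All frequencies of $B'e^{i\mu\theta}$ have modulus at least $|\mu|/2$. Integrate by parts $r+1$ times, with $r=\lceil s\rceil$, placing the derivatives on $w$. Since $\int|w^{(r+1)}|\le cM^r$, the inequalities of Bohr and Bernstein bound the integral by

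$$
cM^r|\mu|^{-r-1}NM^{-s}\le c|\mu|^{-s}.
$$

*Step 2: using the nodes.* Again let $N\ge M$. Poisson summation, applied to the compactly supported function $wR_N'\in W^{2,\infty}$, gives

$$
h\sum_{k=1}^N(wR_N')(\varphi_k)=\sum_{l\in\mathbb Z}i^l\int wR_N'\,e^{il\nu\theta}d\theta .
$$

By hypothesis, $|R_N'(\theta_k)|\le cN^{-s}$. For $\varphi_k\in J_M$ we have $N/k^*\le\pi/\sin\varphi_k\le8\pi M$. Thus (G2) and (11) give

$$
|R_N'(\varphi_k)|\le cN^{-s}+cN^{2-s}/(Nk^*)\le cMN^{-s}.
$$

There are $O(N/M)$ such points, so the left side of the Poisson formula is $O(N^{-s})$. The term $l=0$ equals $-\int w'R_N$ and is also $O(N^{-s})$. Applying (13) to the other terms yields

$$
\Big|\sum_{l\ne0}i^l\int wR_M'\,e^{il\nu\theta}d\theta\Big|\le c\,\nu^{-s}\qquad\text{for every odd }\nu\ge2M+1. \tag{14}
$$

*Step 3: isolating the term $l=1$.* Put $m_0=2M+1$ and $\langle m\rangle=\max(|m|,m_0)$. For $\Lambda\ge m_0$, define

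$$
W(m)=\langle m\rangle^2\min(\langle m\rangle,\Lambda)^{s-2},\qquad \Phi=\sup_{m\in\mathbb Z}W(m)|F(m)| .
$$

The supremum is finite because $\psi_MR_M'\in W^{2,\infty}$. We bound it independently of $\Lambda$ and $M$. For $|m|\le m_0$, (11) gives $W(m)|F(m)|\le c\,m_0^sM^{-1}M^{1-s}\le c$. Since $|F(-m)|=|F(m)|$, it remains to consider $m\ge m_0$.

Let $\kappa$ be a positive integer to be chosen, and put $K=\kappa M$. Let $\nu_0$ be the odd member of $\{m,m+1\}$, and set $\nu_k=\nu_0+2k$. For $0\le k<K$, the function $\psi_Me^{i(m-\nu_k)\theta}$ is a window whose constants depend only on $\kappa$ and $\eta$. Apply (14) to this window with $\nu=\nu_k$, and average over $k$. The term $l=1$ is always $iF(m)$, so

$$
|F(m)|\le c_\kappa m^{-s}+\sum_{l\ne0,1}|F_l|,\qquad F_l=\frac1K\sum_{k=0}^{K-1}F\big(m+(l-1)\nu_k\big). \tag{15}
$$

Since $\nu_k\ge m$, we have $|m+(l-1)\nu_k|\ge|l|m$. Therefore

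$$
W(m)|F_l|\le\Phi/l^2. \tag{16}
$$

For $l\in\{-1,2,3\}$ we improve (16) by using cancellation in $k$. Choose $\tilde\eta\in C_c^\infty(1/4,4)$ equal to one on $[1/2,2]$, and set

$$
\Gamma(\theta)=\frac{\tilde\eta(M|\sin2\theta|)}{e^{2i(l-1)\theta}-1}\ \text{ on }[0,\pi],\qquad \Gamma=0\ \text{ on }[-\pi,0],
$$

with $\Gamma=0$ wherever the numerator vanishes. For these three values of $l$, the denominator has modulus at least $|\sin2\theta|$. Hence $\Gamma/M$ is a window with constants independent of $\kappa$. Integration by parts gives $|\hat\Gamma(j)|\le c_r'(1+|j|/M)^{-r}$ for every $r$.

Write $\mu_k=m+(l-1)\nu_k$. Summing the geometric series in $k$ under the integral defining $F$ gives

$$
F_l=\frac1K\sum_{j\in\mathbb Z}\hat\Gamma(j)\big[F(\mu_K+j)-F(\mu_0+j)\big].
$$

For $|\mu|\ge m$, we have $W(m)\le W(\mu)\le(1+|j|/M)^sW(\mu+j)$. Consequently,

$$
W(m)|F_l|\le\frac{2\Phi}{K}\sum_j|\hat\Gamma(j)|(1+|j|/M)^s\le\frac{c_*\Phi}{\kappa},\qquad l=-1,2,3,
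$$

where $c_*$ does not depend on $\kappa$. For the remaining $l$, use (16) and

$$
\sum_{l\le-2}l^{-2}+\sum_{l\ge4}l^{-2}=\frac{\pi^2}{3}-\frac{85}{36}<0.93 .
$$

Choose $\kappa$ with $3c_*/\kappa\le0.02$. Then (15) gives $\Phi\le c+0.95\,\Phi$, so $\Phi\le20c$. Letting $\Lambda\to\infty$ proves that $|F(m)|\le c|m|^{-s}$.

*Step 4: summing the windows.* For $m\ge2$, put $N=\lfloor m/2\rfloor$. Since $P_N$ has degree less than $m$,

$$
\frac\pi2\,m|a_m|=\Big|\int_0^\pi R_N'\sin m\theta\,d\theta\Big|.
$$

On $[0,\pi]$, the function $1-\sum_{M\le N}\psi_M$ lies between zero and one and vanishes outside a set of measure $O(1/N)$. By (11), its contribution to the integral is $O(N^{-s})$. Each $\psi_M$ with $M\le N$ contributes $O(m^{-s})$, by (13) and Step 3. There are $O(\log m)$ such $M$, which proves the lemma. ∎

Theorem 1(b) follows from (8) and Lemmas 7 and 8, with $p_N$ a component of $z^N$ for $N\ge N_0$ and $p_N=0$ otherwise.

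## VI. Upper Bounds

Let $N\ge2$ and $m\ge N/4$. By Lemma 5 and (G2),

$$
\frac{I_{jk}}{\sin\theta_k}=h\Big[\mathbf 1_{k\le j}+O\Big(\frac1{1+|j-k|}+\frac1{k^*}\Big)\Big],\qquad
|\sin m\theta_k-\sin m\varphi_k|\le\frac{cm}{Nk^*}.
$$

Summation gives, for $0\le j\le N+1$,

$$
\sum_{k=1}^NI_{jk}\frac{\sin m\theta_k}{\sin\theta_k}
=h\sum_{k=1}^{\min(j,N)}\sin m\varphi_k+O\Big(\frac{m\log N}{N^2}\Big). \tag{17}
$$

**Lemma 9.** *If $N\ge2$ and $y$ is a polynomial with $Y'=\sum_{m\ge N/4}b_m\sin m\theta$, then*

$$
d_N(y)\le\max_{1\le j\le N}\Big|h\sum_{k=1}^jY'(\varphi_k)\Big|+\frac{c\log N}{N^2}\sum_m m|b_m| .
$$

*Proof.* Choose $p\in\mathcal P_N$ with $p(-1)=y(-1)$ and $\dot p(t_k)=\dot y(t_k)=Y'(\theta_k)/\sin\theta_k$. Estimate $p(t_j)-p(-1)$ by (17), and note that

$$
|y(t_j)-y(-1)|\le2\sum|b_m|/m\le32N^{-2}\sum m|b_m|.\qquad∎
$$

*Proof of Theorem 1(c) and the rest of (d).* We have $|\sum_{k\le j}\sin m\varphi_k|\le\min\{N,\,1/|\sin(\pi m/\nu)|\}$. Hence Lemma 9 gives, for $m>N$,

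$$
d_N(T_m)\le\frac{\pi m}{\max\{1,\operatorname{dist}(m,\nu\mathbb Z)\}}+c\,(m/N)^2\log N. \tag{18}
$$

Under either hypothesis on $a_m$, the Chebyshev series converges in $C^1$. Since $d_N$ is a seminorm that vanishes on $\mathcal P_N$,

$$
e_N\le c\,d_N(z^*)\le c\sum_{m>N}|a_m|\,d_N(T_m).
$$

Suppose that $|a_m|\le cm^{-s-1}$. Group the indices according to the nearest multiple $l\nu$, $l\ge1$. The first term of (18) contributes at most $c\sum_l(l\nu)^{-s}\log N$, and the second at most $cN^{-2}\log N\sum_{m>N}m^{1-s}$. Both are $O(N^{-s}\log N)$, which proves (c).

For (d), the first term of (18) is at most $3\pi$ if $m\le3\nu/4$, and at most $3\pi(m-N)$ otherwise. Thus $d_N(T_m)\le c(m-N)^2\log N$. Summing against $\rho^{-m}$ gives the result. ∎

*Proof of Corollary 2.* By (5) and Proposition 4, $\operatorname{ord}(e)\ge2$, and by (A1), $\operatorname{ord}(a)\ge3$. The first identity therefore follows from Theorem 1(b) and (c). Part (d) gives $\limsup e_N^{1/N}=\limsup|a_m|^{1/m}$, and the latter equals $1/\rho^*$ by Bernstein's theorem on Chebyshev series.$^{15}$ ∎

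## VII. Examples

### A. A Problem with a Prescribed State Component

Let $y\in C^4[-1,1]$, extend it to a $C^4$ function on $\mathbb R$, and let $\epsilon>0$. Take the state $x=(\tau,\xi,\zeta)$, a scalar control, and the dynamics

$$
\dot\tau=1,\qquad \dot\xi=\epsilon\dot y(\tau)+u,\qquad
\dot\zeta=\frac\epsilon2\Big[\tau^2+u^2+(\xi-\epsilon y(\tau))^2+\big(\zeta-\epsilon\tau^3/6\big)^2\Big].
$$

Put $x^*(t)=(t,\epsilon y(t),\epsilon t^3/6)$, $x_0=x^*(-1)$, and $C(x)=\zeta+\frac12|x-x^*(1)|^2$. Every trajectory has $\zeta(1)\ge\epsilon/6$, so $(x^*,0)$ is a global minimizer. Its costate is $\lambda^*=(\epsilon(1-t^2)/2,\,0,\,1)$.

Along the solution, the Hessian of $H$ is the positive definite form

$$
\epsilon\big[d\tau^2+du^2+(d\xi-\epsilon\dot y\,d\tau)^2+(d\zeta-\tfrac12\epsilon t^2d\tau)^2\big].
$$

The only nonzero entries of $\nabla_xf$ are $\epsilon\ddot y(t)$ and $\epsilon t$. Thus all hypotheses of Ref. 3 hold for small $\epsilon$.

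All components of $z^*$ except $\epsilon y$ are polynomials of degree at most three. By Proposition 4, $e_N$ is comparable to $d_N(y)$. The proof of (8) shows that the same is true of the error in the state and control alone, which is the quantity estimated in Ref. 3.

For instance, $y=|t|^\beta$, with $\beta>4$ not an even integer, has Chebyshev coefficients of order $\beta+1$, so the method has order exactly $\beta$.

For a second example, let $k\ge3$, and let $\psi\ge0$ be a nonzero smooth even periodic function vanishing near $0$ and $\pi$. Then

$$
Y(\theta)=\psi(\theta)\sum_{j\ge1}j^{-2}2^{-j(k+1)}\cos2^j\theta
$$

defines $y\in C^{k+1}$. Since $\hat\psi$ decays faster than every power, $|a_{2^j}|\sim\hat\psi(0)j^{-2}2^{-j(k+1)}$. The method therefore has order exactly $k$. On the other hand, Proposition 4, the inequality in (5), and Jackson's theorem give $e_N=O(N^{-k})$ whenever $z^*\in C^{k+1}$. Hence the exponent $k-5/2$ of Ref. 3 can be raised to $k$ and no further.

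### B. Necessity of the Logarithms

We prove Theorem 3(a). Let $s>8$. By Markov's inequality, any series with $|a_m|\le cm^{-s-1}\log m$ for $m\ge2$ belongs to $C^4$. By the preceding construction, it suffices to find examples for $d_N$.

*The logarithm in Theorem 1(c).* Put

$$
\mathcal E_N(y)=y(1)-y(-1)-\sum_k\omega_k\dot y(t_k).
$$

This functional vanishes on $\mathcal P_N$, so $|\mathcal E_N(y)|\le4d_N(y)$. Let $m=2\nu+r$, where $r$ is odd and $0<r\le\sqrt N$. Summing the sines gives

$$
\Big|h\sum_{k=1}^N\sin m\varphi_k\Big|=\frac{h}{2|\sin(mh/4)|}\ge\frac2r .
$$

By (17), $|\mathcal E_N(T_m)|/m\ge2/r-cN^{-1}\log N$. Hence, for large $N$, the functional

$$
b\longmapsto\mathcal E_N\Big(\sum_{m\ge1}b_mm^{-s-1}T_m\Big)
$$

on $\ell^\infty$ has norm at least $c^{-1}N^{-s}\log N$. Given any positive sequence $g_N=o(\log N)$, the uniform boundedness principle provides a function with $|a_m|=O(m^{-s-1})$ for which $d_N$ is not $O(N^{-s}g_N)$.

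*The logarithm in Theorem 1(b).* For $\mu=4^j$ with $j\ge2$, put $K=\sqrt\mu$ and

$$
v(t)=\int_0^t(1-\xi^2)^Kd\xi\Big/\int_0^1(1-\xi^2)^Kd\xi,\qquad \sigma(t)=v(t)/t .
$$

On $[0,1]$, the function $v$ increases from zero to one and is comparable to $\min(1,\sqrt K\,t)$. Thus $\sigma$ is an even polynomial of degree $2K$, positive on $[-1,1]$. Write $\sigma(-\cos\theta)=\sum_{|l|\le2K}\gamma_le^{il\theta}$. Then $|\gamma_l|\le\gamma_0$, and $\gamma_0$ is comparable to $\log\mu$.

Define a polynomial $y_\mu$, with zero constant Chebyshev term, by

$$
Y_\mu'(\theta)=\sigma(-\cos\theta)\sin\mu\theta=\sum_{|l|\le2K}\gamma_l\sin(\mu+l)\theta .
$$

Its frequencies lie in $[\mu/2,3\mu/2]$, so $d_N(y_\mu)=0$ for $N\ge2\mu$.

For $2\le N<2\mu$ we apply Lemma 9. Its last term is at most $cN^{-2}\mu^{3/2}\log^2\mu\le c(\mu/N)^2$. To bound its first term, put $\phi=\theta-\pi/2$. Then $Y_\mu'$ vanishes at $\phi=0$, and elsewhere

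$$
hY_\mu'=\frac{\sin\mu\phi}{|\phi|/h}\,g(|\phi|),\qquad g(\phi)=\frac{\phi}{\sin\phi}\,v(\sin\phi).
$$

The function $g$ is increasing and bounded by $\pi/2$ on $[0,\pi/2]$. At the points $\varphi_k$, the ratio $\phi/h=k-(N+1)/2$ runs through consecutive integers or half-integers. The partial sums of $\sum n^{-1}\sin n\xi$, over the positive integers or over the positive half-integers, are bounded uniformly in $\xi$. Abel summation on each side of $\phi=0$ shows that the first term in Lemma 9 is bounded. Hence $d_N(y_\mu)\le c(\mu/N)^2$.

It follows that $y=\sum_\mu\mu^{-s}y_\mu$ satisfies

$$
d_N(y)\le cN^{-2}\sum_{\mu>N/2}\mu^{2-s}\le cN^{-s}.
$$

The frequency ranges of the $y_\mu$ are disjoint. Therefore $|a_m|\le cm^{-s-1}\log m$ for all $m\ge2$, while $|a_\mu|\ge c^{-1}\mu^{-s-1}\log\mu$. ∎

### C. Zero Error at Infinitely Many Degrees

We prove Theorem 3(b). Put $N_j=2\cdot3^j$ and $\gamma=10^{-k-1}$, and define

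$$
q_j(t)=(1-t^2)\prod_{0\le l<j}L_{N_l}(t)^2,\qquad y=\sum_{j\ge0}\gamma^jq_j .
$$

The polynomial $q_j$ has degree $N_j$ and $\|q_j\|_\infty\le1$. Markov's inequality gives $\|q_j^{(r)}\|_\infty\le4^r9^{jr}$, so $y\in C^{k+1}$.

Let $p_j=\sum_{l\le j}\gamma^lq_l\in\mathcal P_{N_j}$. Every $q_l$ with $l>j$ is divisible by $(1-t^2)L_{N_j}^2$. Thus $|y-p_j|_{N_j}=0$, and the associated control problem has $e_{N_j}=0$ whenever $N_j\ge N_0$.

If $y$ were in $C^\infty$, it could be approximated in $C^1$ by polynomials of degree $N_j$ with an error smaller than every power of $1/N_j$. By (12) and Markov's inequality, $\|\dot y-\dot p_j\|_\infty$ would also decay faster than every power. However, $\dot q_l(1)=-2$ for all $l$, so

$$
|\dot y(1)-\dot p_j(1)|\ge2\gamma^{j+1},
$$

which is a constant multiple of a fixed power of $N_j$. Hence $y\notin C^\infty$. ∎

By Corollary 2, the method has finite order on this problem. A numerical study using only the degrees $N_j\ge N_0$ would observe no nodal error at all.

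### D. The Brachistochrone

The lower bounds for the state use only the collocated dynamics. If $x^*\in W^{3,\infty}$ and $f$ is Lipschitz continuous near the solution, then the nodal state and control error of any nearby feasible point is at least $c^{-1}d_N(x^*)$. This remains true with terminal or control constraints, and without (A3).

Consider the brachistochrone of Ref. 3, rescaled to $[-1,1]$, with the final time treated as a constant state. The optimal position is a constant multiple of $(\vartheta-\sin\vartheta,\ \cos\vartheta-1)$, where $\vartheta=b(1+t)$ and $b\approx1.206$. For $m\ge2$, its $m$th Chebyshev coefficient has length proportional to the Bessel function value $|J_m(b)|\sim(b/2)^m/m!$. By Lemma 6, no sequence of feasible points has nodal error

$$
o\big((b/2)^{N+1}/(N+1)!\big).
$$

From $N=5$ to $N=8$, this expression falls by a factor between 11 and 15 at each step. This is consistent with the decay of roughly $10^{-N}$ reported in Ref. 3. Only the lower bound is asserted here, since Theorem 1 does not cover terminal constraints.

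## VIII. Conclusions

The convergence rate of the Gauss pseudospectral method has been determined for each unconstrained problem satisfying (A1)–(A3). The order of the nodal error is one less than the order of the Chebyshev coefficients of the optimal state and costate. Convergence is exponential exactly when these functions are analytic, and the exponential rate is then that of best polynomial approximation. The examples show that the logarithms in the algebraic estimates cannot be removed in general, and that the lower bounds cannot be made to hold at every degree.
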